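\documentclass{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{aspta}{Assumption A}
\numberwithin{equation}{section}

\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\dist}{\mathop{\mathrm{dist}}\nolimits}
\newcommand{\arcosh}{\mathop{\mathrm{arcosh}}\nolimits}
\newcommand{\tO}{\widetilde O}
\newcommand{\Ps}{\mathbf{P}^\star}

\begin{document}

\title[Maximal orders and minimal penalties]{Maximal orders and minimal penalties in polynomial exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that i.i.d.\ observations have a density on the real line whose logarithm is a polynomial of unknown degree $2q^\star$. We prove that for $\log n\ll q\ll n$, the log-likelihood ratio maximized over such densities of degree at most $2q$ is almost surely asymptotic to $q^2/\{4q^\star\log(n/q)\}$. It is thus nearly quadratic in the dimension. The same holds for explicit compact subfamilies with uniformly bounded coefficients, if the bound is large enough. We deduce the minimal penalty proportional to the dimension, with its constant, for every cutoff $Q_n=o(n)$ that exceeds the true order. In particular, BIC is strongly consistent when $Q_n\sim c(\log n)^2$ with $0<c<4q^\star$, and diverges when $c>4q^\star$ or there is no cutoff. For the compact subfamilies and increasing $\eta$, the penalties $\eta(q)\varpi(n)$ with $\log\log n\ll\varpi(n)\ll n$ are all strongly consistent without a cutoff if and only if $\eta(q)\gtrsim q^2/\log\log q$. The consistency theorem of Gassiat and van Handel applies here with $\eta(q)=q^2\log 2q$. In this example it can therefore be improved only by logarithmic factors, although the dimension is $2q$.
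\end{abstract}

\maketitle

\section{Introduction}

Let $(X_k)_{k\ge1}$ be i.i.d.\ with a density $f^\star$ that belongs to the union of an increasing sequence of models $(\mathcal{M}_q)_{q\ge1}$, and let $q^\star$ be the index of the first model that contains it. A standard estimator of $q^\star$ is
\begin{equation}\label{eq:est}
 \hat q_n=\argmax_{1\le q\le Q_n}\left\{\sup_{f\in\mathcal{M}_q}\ell_n(f)-\pen(n,q)\right\},
\end{equation}
where $\ell_n$ is the log-likelihood and $Q_n\le\infty$ is a cutoff. One would like $\hat q_n\to q^\star$ almost surely, with a small penalty and preferably with no cutoff.

Csisz\'ar and Shields \cite{CS00} proved that BIC needs no cutoff for Markov chains. Gassiat and van Handel \cite{GvH} developed a general theory for i.i.d.\ observations. They showed that no cutoff is needed for the penalty $\eta(q)\varpi(n)$, whenever $\log\log n\ll\varpi(n)\ll n$ and $\eta(q)$ controls the local bracketing entropy of $\mathcal{M}_q$. They also showed, under mild conditions, that the rate $\log\log n$ cannot be lowered. That lower bound compares two fixed models, so it says nothing about the factor $\eta(q)$. In their application to mixtures, $\eta(q)$ is proportional to the number of parameters. In a regular model the entropy exponent is again of the order of the dimension \cite[Remark 2.4]{GvH}, but it comes with a constant that may depend on $q$, and this constant must then be absorbed into $\eta(q)$. Is this loss an artifact of the proof? Do compact regular models always admit a penalty proportional to their dimension?

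We answer both questions in the negative, and we measure the failure exactly. The example is classical: $\mathcal{M}_q$ consists of the densities $e^P$ on $\mathbb{R}$, where $P$ is a polynomial of degree at most $2q$. These are the maximum entropy densities under moment constraints, and $\mathcal{M}_1$ is the normal family. Our main result is that almost surely
$$
 \sup_{f\in\mathcal{M}_q}\ell_n(f)-\ell_n(f^\star)\sim\frac{q^2}{4q^\star\log(n/q)}
 \qquad\text{for }\log n\ll q\ll n.
$$
It follows, with complementary bounds for small $q$, that for penalties $q\,\omega(n)$ and cutoffs $q^\star<Q_n=o(n)$ the critical value of $\omega(n)$ is
$$
 \log\log n\ \vee\ \frac{Q_n}{4q^\star\log(n/Q_n)}.
$$
Thus the iterated logarithm penalties of Hannan and Quinn \cite{HQ79} tolerate cutoffs of order $\log n\log\log n$, and BIC tolerates cutoffs up to $4q^\star(\log n)^2$. Neither the rates nor the constants change if we pass to suitable compact subfamilies, which are covered by \cite{GvH}. For these we also determine which factors $\eta(q)$ permit the cutoff to be removed.

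Earlier work on exponential families concerns the regime in which the likelihood ratio is governed by the dimension. Haughton \cite{Hau88} treats BIC for finitely many models, and Hayakawa and Takemura \cite{HT14} test between fixed degrees in the present model. Portnoy \cite{Por88} proves a chi-square approximation in growing dimension under moment conditions; see \cite{CPZ26} for recent results on logistic regression. Families of growing dimension on a bounded interval are studied in \cite{BS91,MW14}, and cutoffs that suffice for consistency in other models are given in \cite{vH11,Men26}. The closest negative result known to us is that the Bayesian estimator of Markov order, unlike BIC, can fail without a cutoff \cite{CS00}. We know of no earlier determination of the likelihood ratio for the present model in this range of dimensions, or of its critical cutoff.

The likelihood gain comes from extremely narrow spikes at the outermost observations. To find its size, one must know how fast a polynomial that is bounded on the sample can grow between sample points. For deterministic point sets this question was studied by Coppersmith and Rivlin \cite{CR92} and Rakhmanov \cite{Rak07}. The relevant potential theory, in which the density of zeros may not exceed the density of points, is due to Rakhmanov \cite{Rak96} and Dragnev and Saff \cite{DS97}. Kuijlaars \cite{Kui00} used it to explain why the Lanczos method finds extreme eigenvalues, a phenomenon close to ours. We borrow this point of view, and we borrow from Buyarov and Rakhmanov \cite{BR99} the idea of writing an extremal measure as a mixture of arcsine laws. The estimates that we need are proved directly.

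Section \ref{sec:path} describes the models and states matching upper and lower bounds on the likelihood ratio. Section \ref{sec:order} applies them to order estimation. All the main proofs are in the appendices.

\section{Pathwise growth of the likelihood}\label{sec:path}

\subsection{The models}

Write $\mathcal{P}_d$ for the real polynomials of degree at most $d$. For $q\ge1$, define the family of Lebesgue densities
$$
 \mathcal{E}_q=\left\{e^P:P\in\mathcal{P}_{2q},\ \int_{\mathbb{R}}e^{P(x)}dx=1\right\},
$$
which has dimension $2q$. Given $T>0$, define also
$$
 \mathcal{C}_q=\left\{e^P\in\mathcal{E}_q:P(x)=\sum_{j=0}^{2q}\theta_jx^j,\ \max_j|\theta_j|\le T,\ P(x)\le Tq-|x|\text{ for all }x\right\}.
$$
Both sequences are nested. By dominated convergence, $\mathcal{C}_q$ is compact, both as a set of coefficient vectors and in $L^1$. The following is assumed throughout.

\begin{aspta}
Under $\Ps$, the observations are i.i.d.\ with density $f^\star=e^{-V}$, where $V$ is a polynomial of degree $2q^\star$. Moreover:
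\begin{enumerate}
\item the coefficients of $V$ lie in $(-T,T)$, and $-V(x)\le Tq^\star-|x|$ for all $x$;
\item either $\mathcal{M}_q=\mathcal{E}_q$ for all $q$, or $\mathcal{M}_q=\mathcal{C}_q$ for all $q$.
\end{enumerate}
\end{aspta}

Condition (1) holds for any given $V$ once $T$ is large, so it is no restriction when $\mathcal{M}_q=\mathcal{E}_q$. In both cases the model order is $q^\star$. We write $\ell_n(f)=\sum_{i\le n}\log f(X_i)$ and
$$
 \Delta_n(q)=\sup_{f\in\mathcal{M}_q}\ell_n(f)-\ell_n(f^\star),\qquad
 \gamma_n(q)=\frac{q}{4q^\star\log(n/q)}.
$$
The function $\gamma_n$ is increasing on $(0,n)$.

Each compact model has the local entropy of a regular model. As in \cite{GvH}, let $\mathcal{H}_q(\varepsilon)$ be the set of functions $\sqrt{f/f^\star}$ with $f\in\mathcal{M}_q$ and $\int(\sqrt f-\sqrt{f^\star})^2dx\le\varepsilon^2$. Let $\mathcal{N}(\,\cdot\,,\delta)$ denote the bracketing number at width $\delta$ in $L^2(f^\star dx)$.

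\begin{prop}\label{prop:entropy}
Let $\mathcal{M}_q=\mathcal{C}_q$. There is a constant $C$ such that
$$
 \mathcal{N}(\mathcal{H}_q(\varepsilon),\delta)\le\left(\frac{K_q\,\varepsilon}{\delta}\right)^{2q+1},
 \qquad K_q=e^{Cq\log 2q},
$$
for all $q\ge q^\star$ and $\delta\le\varepsilon$.
\end{prop}

The proof is in Appendix \ref{app:entropy}.

\subsection{Upper bound}

Our first result holds simultaneously for all orders up to $o(n)$, and requires no restriction on the coefficients.

\begin{thm}\label{thm:upper}
Let Assumption A hold, let $Q_n=o(n)$, and let $\varepsilon>0$. There is a nonrandom constant $C$ such that $\Ps$-a.s., for all sufficiently large $n$,
$$
 \Delta_n(q)\le(1+\varepsilon)\{q\gamma_n(q)+\log\log n\}+Cq
 \qquad\text{for all }q^\star\le q\le Q_n.
$$
\end{thm}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}. The terms $\log\log n$ and $Cq$ are those expected in a regular model. The remaining term dominates once $q\gg\log n$.

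\subsection{Lower bound}

That term is attained, even by the compact models.

\begin{thm}\label{thm:lower}
Let Assumption A hold, let $Q_n=o(n)$, and let $\varepsilon>0$. There is a nonrandom constant $C$ such that $\Ps$-a.s., for all sufficiently large $n$,
$$
 \Delta_n(q)\ge(1-\varepsilon)\,q\gamma_n(q)-Cq
 \qquad\text{for all }q^\star\le q\le Q_n.
$$
\end{thm}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}. Since $\gamma_n(q)\to\infty$ when $q/\log n\to\infty$, the two theorems give the following.

\begin{cor}
Let Assumption A hold. If $q_n/\log n\to\infty$ and $q_n/n\to0$, then
$$
 \lim_{n\to\infty}\frac{\log(n/q_n)}{q_n^2}\,\Delta_n(q_n)=\frac1{4q^\star}\qquad\Ps\text{-a.s.}
$$
\end{cor}

\begin{rem}
Here is an informal description of the construction. Put $A=q/\sqrt{q^\star\log(n/q)}$. There is a polynomial $W$ of degree about $q$ that is small on the central part of the sample and vanishes at the remaining observations, whose number is of order $A$. At a typical such observation $y$, its slope is exponentially large in $A$. Multiplying $f^\star$ by $e^{-W^2}$ leaves a window of width $1/|W'(y)|$ around $y$. In this window the log-density can be raised by nearly $\log|W'(y)|$ at a negligible cost in mass. The total gain is of order $A^2$.
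\end{rem}

\section{Consequences for order estimation}\label{sec:order}

In (\ref{eq:est}) we take the smallest maximizer, and we set $\hat q_n=\infty$ if there is none. With this convention, raising the cutoff cannot decrease $\hat q_n$. Cutoffs are nonrandom, and are integers when finite.

\subsection{Minimal penalties and maximal orders}

We begin with penalties proportional to the dimension.

\begin{thm}\label{thm:linear}
Let Assumption A hold. Let $q^\star<Q_n=o(n)$ and $\pen(n,q)=q\,\omega(n)$ with $0<\omega(n)=o(n)$, and put
$$
 \omega^\star(n)=\log\log n\vee\gamma_n(Q_n).
$$
Then the following hold $\Ps$-a.s.
\begin{enumerate}
\item If $\liminf\omega(n)/\omega^\star(n)>1$, then $\hat q_n\to q^\star$.
\item If $\limsup\omega(n)/\omega^\star(n)<1$, then $\hat q_n\ne q^\star$ infinitely often.
\item If $Q_n/\log n\to\infty$ and $\limsup\omega(n)/\gamma_n(Q_n)<1$, then $\hat q_n/Q_n\to1$.
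\end{enumerate}
\end{thm}

In case (3) the estimator selects essentially the largest model on offer, so it is not even weakly consistent. As the dimension is $2q$, BIC corresponds to $\omega(n)=\log n$.

\begin{cor}\label{cor:bic}
Let Assumption A hold, and let $q^\star<Q_n\le\infty$. For the BIC penalty $\pen(n,q)=q\log n$, we have $\Ps$-a.s.
$$
 \hat q_n\to q^\star\ \text{ if }\ \limsup_{n\to\infty}\frac{Q_n}{(\log n)^2}<4q^\star,\qquad
 \hat q_n\to\infty\ \text{ if }\ \liminf_{n\to\infty}\frac{Q_n}{(\log n)^2}>4q^\star.
$$
If $Q_n=\infty$, then $\hat q_n\to\infty$ $\Ps$-a.s.\ for every penalty $q\,\omega(n)$ with $0<\omega(n)=o(n)$.
\end{cor}

The least favorable case is $q^\star=1$. Thus the cutoff $Q_n=\lceil c(\log n)^2\rceil$ with $0<c<4$ makes BIC strongly consistent for every $f^\star\in\bigcup_q\mathcal{E}_q$, while any $c>4$ fails for normal data. We do not decide the boundary case $c=4$.

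\subsection{Penalties that need no cutoff}

Call a positive function $\varpi$ \emph{admissible} if $\varpi(n)/\log\log n\to\infty$ and $\varpi(n)/n\to0$. Corollary 3.2 of \cite{GvH} states the following. Suppose that
$$
 \mathcal{N}(\mathcal{H}_q(\varepsilon),\delta)\le(K\varepsilon/\delta)^{\eta(q)}
 \qquad\text{for all }q\ge q^\star,\ \delta\le\varepsilon,
$$
where $K\ge1$ is constant and $\eta(q)\ge q$ is strictly increasing. Then the penalty $\eta(q)\varpi(n)$ is strongly consistent without a cutoff, for every admissible $\varpi$.

By Proposition \ref{prop:entropy} and Corollary \ref{cor:bic}, this statement becomes false if $K$ may depend on $q$. It does apply to $\mathcal{C}_q$ with $K=e$ and $\eta(q)$ a multiple of $q^2\log 2q$. The next theorem shows exactly how far this factor can be reduced.

\begin{thm}\label{thm:eta}
Let Assumption A hold with $\mathcal{M}_q=\mathcal{C}_q$. Let $Q_n=\infty$, and let $\eta$ be positive and strictly increasing. The following are equivalent.
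\begin{enumerate}
\item For every admissible $\varpi$, the penalty $\eta(q)\varpi(n)$ gives $\hat q_n\to q^\star$ $\Ps$-a.s.
\item $\liminf_{q\to\infty}q^{-2}\eta(q)\log\log q>0$.
\end{enumerate}
\end{thm}

Theorems \ref{thm:linear} and \ref{thm:eta} and Corollary \ref{cor:bic} are proved in Appendix \ref{app:order}.

\appendix

\section{Preliminary estimates}\label{app:prelim}

Let $vx^\kappa$ be the leading term of $V$, so that $\kappa=2q^\star$ and $v>0$. The letters $c,C$ denote positive nonrandom constants that may change from line to line. They may depend on $f^\star$, $T$ and fixed small parameters $\varepsilon,\delta$, but not on $n$ or $q$.

\subsection{Classical tools}

For an interval $J=[x_1,x_2]$, let $\sigma_J$ be the arcsine law on $J$. The Green function of the complement of $J$ is
$$
 g_J(z)=\arcosh\frac{|z-x_1|+|z-x_2|}{|J|}=\int\log|z-y|\,\sigma_J(dy)-\log\frac{|J|}4,\qquad z\in\mathbb{C}.
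$$
Since $\arcosh$ is concave and $\arcosh(1+t)\le\sqrt{2t}$,
\begin{equation}\label{eq:holder}
 |g_J(z)-g_J(z')|\le2\sqrt{|z-z'|/|J|}.
\end{equation}
Every $u\in\mathcal{P}_d$ satisfies
\begin{equation}\label{eq:poly}
 \sup_J u^2\le\frac{(d+1)^2}{|J|}\int_Ju^2dx,\qquad |u(z)|\le e^{d\,g_J(z)}\sup_J|u|.
\end{equation}
The first bound follows by expansion in Legendre polynomials, and the second is Bernstein's lemma \cite{Ran95}. We also use the Markov--Luk\'acs theorem \cite[Section 1.21]{Sze75}: an element of $\mathcal{P}_{2q}$ that is nonnegative on $[-R,R]$ equals $S_1^2+(R^2-x^2)S_2^2$ for some $S_1\in\mathcal{P}_q$ and $S_2\in\mathcal{P}_{q-1}$.

Bernstein's probability inequality will be used in its maximal form. If $\xi_1,\dots,\xi_k$ are independent and centered, with $|\xi_i|\le\beta$ and $\sum_i\mathbf{E}\xi_i^2\le\sigma^2$, then
\begin{equation}\label{eq:bern}
 \mathbf{P}\Big[\max_{j\le k}|\xi_1+\dots+\xi_j|\ge\sigma\sqrt{2t}+\beta t\Big]\le2e^{-t}.
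\end{equation}

Define the measures $N=\sum_{i\le n}\delta_{X_i}$, $\Lambda(dx)=nf^\star(x)dx$ and $\nu=N-\Lambda$. Put $\psi(t)=e^t-1-t$ and
$$
 \Phi(u;E)=\int_Eu\,dN-\int_E(e^u-1)\,d\Lambda=\int_Eu\,d\nu-\int_E\psi(u)\,d\Lambda.
$$
This is additive in $E$. If $f\in\mathcal{E}_q$ with $q\ge q^\star$, then $u=\log(f/f^\star)$ lies in $\mathcal{P}_{2q}$, and $\ell_n(f)-\ell_n(f^\star)=\Phi(u;\mathbb{R})$. For an interval $E$, write
$$
 \|u\|_E^2=\int_Eu^2d\Lambda,\qquad Z_E=\sup\left\{\int_Eu\,d\nu:u\in\mathcal{P}_{2q},\ \|u\|_E\le1\right\}.
$$

\begin{lem}\label{lem:quad}
If $\sup_E|u|\le\beta\|u\|_E$ and $0\le z<1/(2\beta)$, then
$$
 z\|u\|_E-\int_E\psi(u)\,d\Lambda\le\frac{z^2}{2(1-2\beta z)}.
$$
\end{lem}

\begin{proof}
Put $x=\|u\|_E$. As $\psi(t)\ge t^2/\{2(1+|t|)\}$, the left side is at most $zx-x^2/\{2(1+\beta x)\}$. If this is positive, then $x/(1+\beta x)<2z$, and hence $1/(1+\beta x)>1-2\beta z$. It remains to maximize $zx-(1-2\beta z)x^2/2$ over $x$.
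\end{proof}

\subsection{The edge of the sample}\label{sec:scales}

Fix $Q_n=o(n)$. Until the end of Appendix \ref{app:lower}, except in Proposition \ref{prop:small}, we assume that
\begin{equation}\label{eq:range}
 (\log n)/50\le q\le Q_n.
\end{equation}
All assertions are for large $n$, and all asymptotic notation is uniform in this range. The symbol $\tO(x)$ denotes a quantity bounded in modulus by $Cx(\log q)^C$. Set
$$
 L=\log(n/q),\qquad a=(L/v)^{1/\kappa},\qquad h=\frac a{\kappa L},\qquad A=q\sqrt{2h/a}=\frac q{\sqrt{q^\star L}}.
$$
Then $A^2/4=q\gamma_n(q)$. As $L\to\infty$ and $L\le50q$, we have
$$
 c\sqrt q\le A=o(q),\qquad c/q\le h=o(1),\qquad a=O(\sqrt q).
$$
In particular, $\tO(1)=o(A^c)$ for every $c>0$.

Fix $\tau\in[1/2,2]$, to be chosen later, and define
$$
 \lambda_0=\frac{\tau A}{2\sqrt\pi},\qquad I=\{x:nhf^\star(x)\ge\lambda_0\}.
$$
This is a sublevel set of $V$ at level $L+O(\log L)$. It is therefore an interval $[x_0-r,x_0+r]$ with $r\sim a$. Equating the values of $V$ at its endpoints gives $x_0=O(1)$. On each side of $x_0$ we use the coordinate
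$$
 s=s(x)=(|x-x_0|-r)/h,
$$
so that $I=\{s\le0\}$. On either side, the density $\lambda$ of $\Lambda$ with respect to $ds$ satisfies
\begin{align}
 &\lambda(s)=(1+o(1))\lambda_0e^{-s}\quad\text{locally uniformly in }s,\label{eq:l1}\\
 &\lambda(s)\le\lambda_0e^{-(1-o(1))s}\quad\text{for }s\ge0,\label{eq:l2}\\
 &\lambda(s)\le\lambda_0e^{2|s|}\quad\text{for }s\le0,\qquad\lambda(s)\ge2\lambda_0\quad\text{for }s\le-1.\label{eq:l3}
\end{align}
Indeed, $h|V'|\to1$ within distance $O(h)$ of the endpoints of $I$, the function $V$ is convex off $I$, and $|V'|\le2/h$ on $I$. For the last bound, note that the maximum of $V$ on $\{s\le-1\}$ is attained at an endpoint. By (\ref{eq:l2}), $\Lambda(I^c)=O(A)$.

Define the \emph{bulk} by
$$
 B=\{x:nf^\star(x)\ge q^4\}\quad\text{if }q^5\le n,\qquad B=\varnothing\quad\text{if }q^5>n.
$$
In the first case $\log(n/q^4)\ge L/5$, so $B$ is an interval around the origin with endpoints of modulus at least $ca$, and $|V'|\ge c/h$ off $B$. As $1\le\lambda_0/h\le Cq^2$, we have $B\subset I$ and $1\le nf^\star\le q^4$ on $I\setminus B$. In the second case $L\le4\log q$. Consequently,
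\begin{equation}\label{eq:dich}
\begin{aligned}
 &\text{if }B\ne\varnothing,\text{ both components of }I\setminus B\text{ have length }O(h\log q);\\
 &\text{if }B=\varnothing,\text{ then }q=\tO(A).
\end{aligned}
\end{equation}
In both cases $\Lambda(B^c)\le q^5$, and $nf^\star\le Cq^5$ off $B$.

The next lemma contains all the probability that is needed in the range (\ref{eq:range}).

\begin{lem}\label{lem:sample}
$\Ps$-a.s., the following hold for all large $n$ and all $q$ satisfying (\ref{eq:range}).
\begin{enumerate}
\item Every interval $J$ satisfies $N(J)\le2\Lambda(J)+Cq$. If $J\subset B^c$, then
$$|\nu(J)|\le C\{\sqrt{\Lambda(J)\log q}+\log q\}.$$
\item Any two observations outside $B$ are at least $q^{-14}$ apart.
\item For $i\le n$, we have $nf^\star(X_i)\ge q^{-3}$, $s(X_i)\le C\log q$ and $|X_i|\le q/2$.
\item If $B\ne\varnothing$, then every $u\in\mathcal{P}_{2q}$ satisfies
$$\Phi(u;B)\le Cq-\sup_B|u|-\frac12\int_B\psi(u)\,d\Lambda.$$
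\end{enumerate}
\end{lem}

\begin{proof}
We exhibit exceptional events with summable probabilities, and conclude by the Borel--Cantelli lemma. Let $F$ be the distribution function of $f^\star$. For $2^k\le n<2^{k+1}$, we have $k\le100q$ and
$$
 B^c\subset E_{k,q}:=\{F\wedge(1-F)\le q^52^{-k}\}.
$$
Note that $q^{-3}$ is summable over the pairs $(k,q)$ with $k\le100q$.

(1) There are $O(q^{10})$ intervals in $E_{k,q}$ whose endpoints are mapped by $F$ into $2^{-k}\mathbb{Z}$. Apply (\ref{eq:bern}) to each of them, up to time $2^{k+1}$ and with $t=13\log q$. This gives the second bound for these intervals, outside an event of probability $O(q^{-3})$. Any other interval in $E_{k,q}$ lies between two of them (the smaller possibly empty) whose $\Lambda$-masses differ by at most $4$. The first bound follows in the same way for each $n$, using the grid $n^{-1}\mathbb{Z}$ and $t=4\log n\le200q$.

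(2) The expected number of pairs $i\ne j$ in $\{1,\dots,2^{k+1}\}$ with $X_i\in E_{k,q}$ and $|F(X_i)-F(X_j)|\le q^{-8}2^{-k}$ is at most $16q^{-3}$. So eventually two observations in the same component of $B^c$ enclose $\Lambda$-mass at least $q^{-8}$. Their distance is then at least $cq^{-13}$. Observations in different components are separated by $B$.

(3) Outside an event of probability at most $4k^{-2}$, the first $2^{k+1}$ observations satisfy $F\wedge(1-F)\ge k^{-2}2^{-k}$. As $f^\star\ge c\{F\wedge(1-F)\}$ on $\mathbb{R}$, this gives the first bound. The second follows from (\ref{eq:l2}), and the third from $r=O(\sqrt q)$.

(4) By (\ref{eq:poly}), $\sup_B|u|\le(3/q)\|u\|_B$ on $\mathcal{P}_{2q}$. The unit sphere of this space has a $1/2$-net of at most $5^{2q+1}$ points. Applying (\ref{eq:bern}) to the net with $t=200q$ gives $Z_B\le C\sqrt q$, outside an event of probability at most $e^{-150q}\le n^{-3}$. This is summable over $n$ and $q\le n$. Lemma \ref{lem:quad} with $z=2(Z_B+1)$ now gives
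$$
 \Phi(u;B)+\|u\|_B+\frac12\int_B\psi(u)\,d\Lambda\le\frac12\left\{z\|u\|_B-\int_B\psi(u)\,d\Lambda\right\}\le Cq.
$$
Since $\sup_B|u|\le\|u\|_B$, the proof is complete.
\end{proof}

From now on, whenever (\ref{eq:range}) is assumed, we work on a sample path for which Lemma \ref{lem:sample} holds.

\subsection{Polynomials with prescribed zeros}

Let $m$ be a probability density supported in $[0,(\log q)^2]$, to be chosen later. With $I_b=\{s\le b\}$, define
$$
 \mu=q\int\sigma_{I_b}\,m(b)\,db,\qquad G=q\int g_{I_b}\,m(b)\,db.
$$
The measure $\mu$ has mass $q$ and is supported in $[-q,q]$. It satisfies $\mu(J)\le Cq\sqrt{|J|}$ for all intervals $J$, so that
\begin{equation}\label{eq:short}
 \mu(J)\le1\quad\text{whenever }|J|\le2q^{-3}.
\end{equation}
Its density with respect to $ds$, on either side of $x_0$, is
\begin{equation}\label{eq:rho}
 \rho(s)=\frac q\pi\sqrt{\frac h{2r}}\int_{b>s}\frac{m(b)\,db}{\sqrt{(b-s)\{1+h(b+s)/(2r)\}}},
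 \qquad \frac q\pi\sqrt{\frac h{2r}}\sim\frac A{2\pi}.
\end{equation}
The function $G$ is nonnegative, vanishes on $I$, and on the real line is nondecreasing in $s$. It differs from $\int\log|z-y|\,\mu(dy)$ by a constant. By (\ref{eq:holder}),
\begin{equation}\label{eq:G1}
 G(z)\le2A\sqrt{\dist(z,I)/h},\qquad|G(z)-G(z')|\le1\ \text{ if }|z-z'|\le2q^{-2}.
\end{equation}
For real $x$ with $s>b$ we have $g_{I_b}(x)=\arcosh\{(r+hs)/(r+hb)\}$. Therefore
\begin{equation}\label{eq:G2}
 G(x)=A\int_0^s\sqrt{s-b}\;m(b)\,db+o(A)\quad\text{locally uniformly in }s\ge0.
\end{equation}
By Lemma \ref{lem:sample}(1), $\nu(J)=\tO(\sqrt A)$ for all intervals $J\subset I^c$. Hence $N(I^c)=O(A)$. Integrating over the level sets of $G$ and using (\ref{eq:G1}), we also get
\begin{equation}\label{eq:G3}
 \int_{\{s_1<s\le s_2\}}G\,d\nu=\tO(A^{3/2})\qquad\text{for }0\le s_1<s_2=O(\log q).
\end{equation}

Both main theorems rest on the following discretization of $\mu$.

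\begin{lem}\label{lem:nodes}
Let $Y_0\subset Y_1\subset[-q,q]$ be finite sets whose points are at least $q^{-15}$ apart. Let $d\in\{q,q+1\}$ satisfy $\#Y_0\le d\le\#Y_1$. Suppose that for some $1\le D=\tO(\sqrt A)$ and all intervals $J$,
$$
 \#(Y_0\cap J)-D\le\mu(J)\le\#(Y_1\cap J)+D.
$$
Then there is a real polynomial $\Pi$ of degree $d$, with simple zeros forming a set $Y$, such that $Y_0\subset Y\subset Y_1$ and
$$
 \log\frac{|\Pi(z)|}{\dist(z,Y)}=G(z)+\tO(\sqrt A)\qquad\text{for }|z|\le2q,\ z\notin Y.
$$
In particular, $\log|\Pi'(y)|=G(y)+\tO(\sqrt A)$ for $y\in Y$.
\end{lem}

\begin{proof}
Scan $Y_1$ from left to right, and let $k(x)$ count the retained points in $(-\infty,x]$. Retain $y$ if $y\in Y_0$, or if retaining it leaves $k(y)\le\mu(-\infty,y]$. Fix $x$.

Let $y\le x$ be the last retained point not in $Y_0$, or $-\infty$ if there is none. Then
$$k(x)\le\mu(-\infty,y]+\#(Y_0\cap(y,x])\le\mu(-\infty,x]+D.$$
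Next let $y\le x$ be the last discarded point, or $-\infty$ if there is none. Then
$$k(x)\ge\mu(-\infty,y]-1+\#(Y_1\cap(y,x])\ge\mu(-\infty,x]-D-1.$$
After adding or deleting $O(D)$ points of $Y_1\setminus Y_0$, we obtain a set $Y$ of $d$ points whose counting function is uniformly within $O(D)$ of $\mu(-\infty,x]$.

Fix $z$, and put $\varphi(y)=\log(|z-y|\vee q^{-16})$. On $[-q,q]$, the sup norm and total variation of $\varphi$ are $O(\log q)$. Integration by parts gives $\sum_{y\in Y}\varphi(y)=\int\varphi\,d\mu+O(D\log q)$. Moreover,
$$
 0\le\int\{\varphi(y)-\log|z-y|\}\,\mu(dy)\le\int_0^{q^{-16}}Cq\sqrt t\,\frac{dt}t\le1.
$$
At most one point of $Y$ is within $q^{-16}$ of $z$, so
$$\sum_{y\in Y}\{\log|z-y|-\varphi(y)\}=\log\dist(z,Y)+O(\log q).$$
Thus a constant multiple of $\prod_{y\in Y}(z-y)$ has the required property.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

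It suffices to treat $\mathcal{M}_q=\mathcal{E}_q$. We first deal with orders below the range (\ref{eq:range}).

\begin{prop}\label{prop:small}
For each $\varepsilon>0$ there is a constant $C$ such that $\Ps$-a.s., for all large $n$, we have $\Delta_n(q)\le(1+\varepsilon)\log\log n+Cq$ for all $q^\star\le q\le(\log n)/50$.
\end{prop}

\begin{proof}
Fix $0<\delta<1$. Let $n_k=\lceil(1+\delta)^k\rceil$ and $n_{k-1}<n\le n_k$, and let $E=[-R,R]$ with $vR^\kappa=3\log n_k$. Then $n_k\Ps[X_1\notin E]\le1/n_k$ for large $k$. So almost surely, for large $k$, the first $n_k$ observations lie in $E$, and $\Phi(u;E^c)\le\Lambda(E^c)\le1$.

On $[-R/4,R/4]$ we have $nf^\star\ge n^{3/4}$. By (\ref{eq:poly}), every $u\in\mathcal{P}_{2q}$ satisfies
$$
 \sup_E|u|\le8^{2q}(2q+1)n^{-3/8}\|u\|_E\le n^{-1/4}\|u\|_E.
$$
Choose a $\delta$-net of at most $(3/\delta)^{2q+1}$ points in the unit sphere of $\mathcal{P}_{2q}$, for the norm $\|\cdot\|_E$ at time $n_k$. Apply (\ref{eq:bern}) to the net up to time $n_k$, with
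$$
 t=(1+\delta)\log k+(2q+1)\log(3/\delta)+q.
$$
The exceptional probabilities are at most $2k^{-1-\delta}e^{-q}$, which is summable in $(k,q)$. Hence eventually
$$
 Z_E\le(n_k/n)^{1/2}(1-\delta)^{-1}\{\sqrt{2t}+2n^{-1/4}t\}.
$$
Here $t=O(\log n)$, so Lemma \ref{lem:quad} gives $\Phi(u;E)\le(1+o(1))(1+\delta)(1-\delta)^{-2}t$. As $\log k=\log\log n+O(1)$, it remains to choose $\delta$ small.
\end{proof}

We now assume (\ref{eq:range}). Fix $0<\delta<1/4$, and choose
$$
 \tau=1+2\delta,\qquad m(b)=\frac{e^{-b}}{1-\delta}\quad\text{on }[0,\log(1/\delta)].
$$
Note that $\tau>1/(1-\delta)$. For $s\ge-1$, formula (\ref{eq:rho}) gives
$$
 \rho(s)\le\frac{(1+o(1))A}{2\pi(1-\delta)}\int_s^\infty\frac{e^{-b}\,db}{\sqrt{b-s}}=\frac{(1+o(1))Ae^{-s}}{2\sqrt\pi(1-\delta)},
$$
and $\rho$ vanishes for $s>\log(1/\delta)$. For $s\le-1$, use $b-s\ge b$ and $hs\ge-r$ in (\ref{eq:rho}) to get $\rho(s)\le\sqrt2\lambda_0$. Comparison with (\ref{eq:l1}) and (\ref{eq:l3}) shows that $\mu\le\Lambda$. Also $\rho=O(A)$, so (\ref{eq:dich}) gives $\mu(B^c)=\tO(A)$.

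\begin{lem}\label{lem:growth}
If $S\in\mathcal{P}_q$ satisfies $|S|\le1$ on $B\cup\{X_1,\dots,X_n\}$, then
$$|S(z)|\le\exp\{G(z)+\tO(\sqrt A)\}\qquad\text{for }|z|\le2q.$$
\end{lem}

\begin{proof}
Let $Y_0=\varnothing$. Let $Y_1$ consist of the observations outside $B$, together with the points of $q^{-3}\mathbb{Z}$ at distance at least $q^{-3}$ from $B^c$. This set has at least $q+1$ points, and it has the required separation by Lemma \ref{lem:sample}(2).

For an interval $J\subset B$, (\ref{eq:short}) gives $\mu(J)\le\#(Y_1\cap J)+1$. As $\mu\le\Lambda$, an interval $J\subset B^c$ has a subinterval $J'$ with $\Lambda(J')=\mu(J)=\tO(A)$. Lemma \ref{lem:sample}(1) then gives $\#(Y_1\cap J)\ge N(J')\ge\mu(J)-\tO(\sqrt A)$. Any interval is a union of at most three intervals of these two types, so Lemma \ref{lem:nodes} applies with $d=q+1$. The claim follows from $G\ge0$ and Lagrange's formula
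$$
 S(z)=\sum_{y\in Y}\frac{S(y)\,\Pi(z)}{\Pi'(y)(z-y)},
$$
since $|z-y|\ge\dist(z,Y)$ in every term.
\end{proof}

This limits how narrow a spike can be, and therefore how high.

\begin{lem}\label{lem:spike}
Let $f\in\mathcal{E}_q$ satisfy $\ell_n(f)\ge\ell_n(f^\star)$, and let $u=\log(f/f^\star)$. Then, uniformly in $f$,
\begin{enumerate}
\item $|u(z)|\le\exp\{2G(z)+\tO(\sqrt A)\}$ for $|z|\le2q$;
\item $u(x)\le G(x)+\tO(\sqrt A)$ for all $x\in(I\cup\{X_1,\dots,X_n\})\setminus B$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $H=\max_{[-q,q]}u_+$ and $U=q^6(1+H)$. Since $\Phi(u;\mathbb{R})\ge0$, Lemma \ref{lem:sample} gives
\begin{multline}\label{eq:apriori}
 \sup_B|u|+\frac12\int_B\psi(u)\,d\Lambda+\int_{B^c}e^ud\Lambda+\int_{B^c}u_-\,dN\\
 \le Cq+\Lambda(B^c)+HN(B^c)\le U,
\end{multline}
where the first two terms are absent if $B=\varnothing$. Thus $|u|\le U$ on the set $B\cup\{X_1,\dots,X_n\}$, which lies in $[-q/2,q/2]$. Write $H-u=S_1^2+(q^2-x^2)S_2^2$ by the Markov--Luk\'acs theorem. Both $S_i^2$ are at most $2U$ on that set, so Lemma \ref{lem:growth} yields
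\begin{equation}\label{eq:ugrowth}
 |u(z)|\le U\exp\{2G(z)+\tO(\sqrt A)\}\qquad\text{for }|z|\le2q.
\end{equation}
The same bound holds for $P=\log f=u-V$, since $|V(z)|\le q^C$ there.

Let $x\in[-q,q]$. By Cauchy's estimate and (\ref{eq:G1}), there is a number $t\le q^{-3}$ of the form $t=U^{-1/2}\exp\{-G(x)-\tO(\sqrt A)\}$ such that $|P''|\le t^{-2}$ on $J=[x-t,x+t]$. The average of $P$ over $J$ is then at least $P(x)-1$. Jensen's inequality gives $\int_Jf\ge2te^{-1}f(x)$, that is,
\begin{equation}\label{eq:jensen}
 f(x)\le U^{1/2}\exp\{G(x)+\tO(\sqrt A)\}\int_Jf.
\end{equation}
Bound the integral by $1$, take logarithms, add $V(x)$ and maximize over $x$. As $G$ and $V$ are at most $q^C$ on $[-q,q]$, we find $H\le\frac12\log(1+H)+q^C$. Hence $U\le q^C$, and (\ref{eq:ugrowth}) proves (1).

Now let $x$ be as in (2), so that $nf^\star(x)\ge q^{-3}$. Points of $J\cap B$ are within $q^{-3}$ of the boundary of $B$, and $|V'|\le2/h\le Cq$ on $B$. So $nf^\star\le2q^4$ on $J\cap B$. Since $e^u\le\psi(u)+1+U$ on $B$, (\ref{eq:apriori}) gives $n\int_Jf=\int_Je^ud\Lambda\le q^C$. Substituting in (\ref{eq:jensen}) and dividing by $f^\star(x)$ proves (2).
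\end{proof}

Next we show that the region between the bulk and the edge is negligible.

\begin{lem}\label{lem:middle}
For $u$ as in Lemma \ref{lem:spike}, we have $\Phi(u;I\setminus B)\le\tO(A^{3/2})$.
\end{lem}

\begin{proof}
Let $E$ be a component of $I\setminus B$. There is $p\in\mathcal{P}_d$, with $1\le d=\tO(A)$, such that $|u-p|\le q^{-6}$ on $E$. Indeed, if $B=\varnothing$, then (\ref{eq:dich}) allows $p=u$. Otherwise, consider the disc of radius $|E|=O(h\log q)$ around the midpoint of $E$. On this disc $|u|\le\exp\tO(A)$, by Lemma \ref{lem:spike}(1) and (\ref{eq:G1}). The Taylor polynomial of degree $d$ at the midpoint therefore has error at most $2^{-d}\exp\tO(A)$ on $E$.

We use the standard device of averaging $f$ with $f^\star$ \cite{vdG00}. The function $\chi(t)=\log\{(1+e^t)/2\}$ is increasing and $1$-Lipschitz. It satisfies
$$
 (t/2)\vee(-\log2)\le\chi(t)\le t_+,\qquad e^t-1=2(e^{\chi(t)}-1).
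$$
Put $w=\chi(p)$. Since $\psi(t)\ge t^2/4$ for $t\ge-1$, and $(N+\Lambda)(E)\le Cq^5$,
\begin{equation}\label{eq:w}
\begin{aligned}
 \Phi(u;E)\le2\Phi(\chi(u);E)&\le2\int_E\chi(u)\,d\nu-\frac12\int_E\chi(u)^2d\Lambda\\
 &\le2\int_Ew\,d\nu-\frac14\int_Ew^2d\Lambda+O(1).
\end{aligned}
\end{equation}
As $G=0$ on $E$, Lemma \ref{lem:spike}(2) gives $|w|\le H'$ on $E$, for some $1\le H'=\tO(\sqrt A)$.

For $t>0$, each of the sets $E_t^\pm=\{x\in E:\pm w(x)>t\}$ is a disjoint union of at most $d+1$ intervals. Lemma \ref{lem:sample}(1) and the Cauchy--Schwarz inequality give
$$
 |\nu(E_t^\pm)|\le C\Big\{\sqrt{d\,\Lambda(E_t^\pm)\log q}+d\log q\Big\}\le\frac t4\Lambda(E_t^\pm)+C\Big(1+\frac1t\Big)d\log q.
$$
Integrate this over $q^{-6}\le t\le H'$, and use $|\nu(E_t^\pm)|\le Cq^5$ for smaller $t$. The result is
$$
 \int_Ew\,d\nu\le\frac18\int_Ew^2d\Lambda+C(H'+\log q)\,d\log q.
$$
Together with (\ref{eq:w}), this proves the lemma.
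\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Proposition \ref{prop:small} we may assume (\ref{eq:range}). As $f^\star\in\mathcal{E}_q$, we need only consider $u$ as in Lemma \ref{lem:spike}. Part (2) of that lemma, Lemma \ref{lem:sample}(3) and (\ref{eq:G3}) give
$$
 \Phi(u;I^c)\le\int_{I^c}G\,dN+\tO(\sqrt A)N(I^c)+\Lambda(I^c)\le\int_{I^c}G\,d\Lambda+\tO(A^{3/2}).
$$
Apply dominated convergence on both components of $I^c$. The limits are given by (\ref{eq:l1}) and (\ref{eq:G2}), and the domination by (\ref{eq:l2}) and (\ref{eq:G1}). We obtain
\begin{equation}\label{eq:const}
 \frac1{A^2}\int_{I^c}G\,d\Lambda\to\frac\tau{\sqrt\pi}\int_0^\infty e^{-s}\int_0^s\sqrt{s-b}\;m(b)\,db\,ds=\frac\tau2\int e^{-b}m(b)\,db.
\end{equation}
The right side is at most $\tau/\{4(1-\delta)\}$. Adding the bounds of Lemmas \ref{lem:sample}(4) and \ref{lem:middle}, we find
$$
 \Delta_n(q)\le\left\{\frac{1+2\delta}{1-\delta}+o(1)\right\}\frac{A^2}4+Cq.
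$$
Since $A^2/4=q\gamma_n(q)$, it remains to choose $\delta$ small.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $0<\delta<1/4$, and denote the order in the statement by $q'$. If $q'\le(3\kappa/\delta)\log n$, then $\gamma_n(q')\le C$, and the bound follows from $\Delta_n(q')\ge0$. Otherwise put $k=\lceil\delta q'\rceil$ and $q=q'-k$. Then (\ref{eq:range}) holds, and
$$
 \delta q\le k\le q,\qquad k\ge3\kappa\log n.
$$
We will construct an element of $\mathcal{C}_{q'}$ with large likelihood. We use the notation of Appendix \ref{app:prelim} with $\tau=1-\delta$, and with $m(b)$ proportional to $e^{-\tau b}$ on $[0,\bar b]$, where $\bar b=(\log q)^2$.

\textbf{Step 1} (\emph{a polynomial that vanishes at the extreme observations}). In (\ref{eq:rho}), substitute $b=s+t$ and use $(1+x)^{-1/2}\ge e^{-x/2}$. For $0\le s\le\bar b/2$, this gives
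\begin{align*}
 \rho(s)&\ge(1-o(1))\frac{\tau A}{2\pi}e^{-\{\tau+h/(2r)\}s}\int_0^{\bar b/2}e^{-\{\tau+h/(4r)\}t}\frac{dt}{\sqrt t}\\
 &=(1-o(1))\frac{\sqrt\tau A}{2\sqrt\pi}e^{-(\tau+o(1))s}.
\end{align*}
Since $\tau<\sqrt\tau<1$, (\ref{eq:l2}) shows that $\mu\ge\Lambda$ on $\{0<s\le\bar b/2\}$. By Lemma \ref{lem:sample}(3), this region contains the set $Y_0$ of all observations outside $I$. Hence $\#(Y_0\cap J)\le\mu(J)+\tO(\sqrt A)$ for every interval $J$. Also $\#Y_0=O(A)\le q$.

Let $Y_1$ consist of $Y_0$ and the points of $q^{-3}\mathbb{Z}\cap[-q,q]$ at distance at least $q^{-3}/3$ from $Y_0$. Its gaps have length at most $2q^{-3}$, so $\mu(J)\le\#(Y_1\cap J)+1$ by (\ref{eq:short}). Apply Lemma \ref{lem:nodes} with $d=q$, and set
$$
 S=\frac{\Pi}{\max_I|\Pi|},\qquad W(x)=\left(\frac{x-x_0}r\right)^kS(x).
$$
As $G=0$ on $I$, we have $\max_I|\Pi|\le\exp\tO(\sqrt A)$. Thus $W\in\mathcal{P}_{q'}$ satisfies
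\begin{equation}\label{eq:slope}
 W(y)=0,\qquad|W'(y)|\ge\exp\{G(y)-\tO(\sqrt A)\}\qquad\text{for }y\in Y_0.
\end{equation}
On $I$ we have $W^2\le(1+hs/r)^{2k}\le e^{-4|s|}$, because $r/h\sim\kappa L$ and $k\ge3\kappa L$. By (\ref{eq:l3}) and Lemma \ref{lem:sample}(1), $N\{-j\le s\le0\}\le Cqe^{2j}$ for all $j\ge1$. Therefore
\begin{equation}\label{eq:cost}
 \int W^2dN\le\sum_{j\ge1}Cq\,e^{2j}e^{-4(j-1)}\le Cq.
\end{equation}

\textbf{Step 2} (\emph{raising the spikes}). Let $Y'$ be the set of observations with $\delta<s\le1/\delta$. By (\ref{eq:G2}), $cA\le G\le CA$ on $Y'$. For $y\in Y'$, put
$$
 H_y=G(y)-A^{2/3},\qquad t_y=\frac q{|W'(y)|},\qquad W_y(x)=\frac{W(x)}{W'(y)(x-y)}.
$$
Then $0\le H_y\le q$ and $t_y\le e^{-cA}$, and $W_y$ is a polynomial with $W_y(y)=1$. The windows $J_y=(y-t_y,y+t_y)$ are disjoint and do not meet $I$. Define
$$
 u=\sum_{y\in Y'}H_yW_y^2-W^2\in\mathcal{P}_{2q'}.
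$$
Off $J_y$ we have $H_yW_y^2\le W^2/q$. As $\#Y'\le q$, it follows that $-W^2\le u\le0$ outside the windows, and that $u\le H_yW_y^2$ on $J_y$.

Now $W_y(x)$ is the product of $(x-y')/(y-y')$ over the other zeros $y'$ of $W$, counted with multiplicity. There are at most $2q$ of them, each at distance at least $q^{-15}$ from $y$. Hence $u\le H_y(1+q^{15}t_y)^{4q}\le H_y+1$ on $J_y$. Let $Z=\int e^uf^\star dx$. Since $nf^\star\le\lambda_0/h$ off $I$, (\ref{eq:slope}) gives
$$
 n(Z-1)\le\frac{\lambda_0}h\sum_{y\in Y'}2t_ye^{H_y+1}\le\exp\{-A^{2/3}+\tO(\sqrt A)\}\le1.
$$
Thus $f=f^\star e^u/Z$ belongs to $\mathcal{E}_{q'}$, and by (\ref{eq:cost}),
$$
 \ell_n(f)-\ell_n(f^\star)=\int u\,dN-n\log Z\ge\sum_{y\in Y'}H_y-Cq.
$$
As $\#Y'=O(A)$, equations (\ref{eq:G3}), (\ref{eq:G2}) and (\ref{eq:l1}) show that the sum is $(c_\delta+o(1))A^2$, where
$$
 c_\delta=\frac\tau{\sqrt\pi}\int_\delta^{1/\delta}e^{-s}\int_0^s\sqrt{s-b}\;\tau e^{-\tau b}\,db\,ds.
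$$
By the computation in (\ref{eq:const}), $c_\delta\to1/4$ as $\delta\to0$.

\textbf{Step 3} (\emph{the coefficients are bounded}). We can write $u=\{(x-x_0)/r\}^{2k}u_0$ with $u_0\in\mathcal{P}_{2q}$. As $-W^2\le u\le0$ on $I$, we have $|u_0|\le S^2\le1$ there. On any fixed disc $|z|\le R$ we have $g_I(z)\to0$ uniformly, so (\ref{eq:poly}) gives
$$
 \sup_{|z|\le R}|u(z)|\le2^{2q}\left(\frac{R+|x_0|}r\right)^{2\delta q}\to0.
$$
By Cauchy's estimate, the coefficients of $u$ tend to zero uniformly. Locally uniform convergence also gives $\liminf Z\ge1$, so $Z\to1$. By Assumption A(1), the coefficients of $\log f=-V+u-\log Z$ eventually lie in $[-T,T]$. Finally $\sup u=O(A)=o(q)$, so
$$
 \log f(x)\le Tq^\star-|x|+o(q)\le Tq'-|x|.
$$
Hence $f\in\mathcal{C}_{q'}\subset\mathcal{M}_{q'}$. Since $A^2\sim4(1-\delta)^2q'\gamma_n(q')$, the theorem follows on choosing $\delta$ small.
\end{proof}

\section{Proofs of Theorems \ref{thm:linear} and \ref{thm:eta}}\label{app:order}

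We need two standard facts about fixed orders. The second is the usual iterated logarithm obstruction; compare \cite[Remark 2.8]{GvH}.

\begin{lem}\label{lem:fixed}
$\Ps$-a.s., we have $\limsup_n\Delta_n(q)/n<0$ for each $q<q^\star$, and
$$
 \limsup_{n\to\infty}\frac{\Delta_n(q^\star+1)-\Delta_n(q^\star)}{\log\log n}\ge1.
$$
\end{lem}

\begin{proof}
Let $p_j$ be the orthonormal polynomials of $f^\star$, with positive leading coefficients, and let $p=(p_1,\dots,p_\kappa)$. Let $\xi_n$ and $\zeta_n$ be the sample means of $p$ and $p_{\kappa+2}$. They tend to zero almost surely.

Every $f\in\mathcal{E}_{q^\star}$ has the form $f^\star e^{\theta\cdot p-\Psi(\theta)}$, and its log-likelihood ratio is $n\{\theta\cdot\xi_n-\Psi(\theta)\}$. The function $\Psi$ is convex, and $\Psi(\theta)\sim|\theta|^2/2$ near $0$. Hence $\Psi(\theta)\ge c(|\theta|^2\wedge|\theta|)$, and $\Delta_n(q^\star)\le Cn|\xi_n|^2$ eventually. On $\mathcal{E}_{q^\star-1}$ the coordinate $\theta_\kappa$ equals a fixed positive number, which gives the first claim.

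As $p_{\kappa+2}$ is bounded below, the density proportional to $f^\star e^{-tp_{\kappa+2}}$ lies in $\mathcal{C}_{q^\star+1}$ for small $t\ge0$. The logarithm of its normalizing constant is $(1+o(1))t^2/2$ as $t\downarrow0$. Taking $t=(\zeta_n)_-$ gives $\Delta_n(q^\star+1)\ge(1-o(1))n(\zeta_n)_-^2/2$. By the multivariate law of the iterated logarithm \cite[Chapter 8]{LT91}, the cluster set of $\sqrt{n/(2\log\log n)}\,(\xi_n,\zeta_n)$ is almost surely the closed unit ball. The second claim follows along a subsequence that converges to $(0,-1)$.
\end{proof}

Since $\Delta_n(q^\star)\ge0$, the first claim rules out underestimation for every nonnegative penalty with $\pen(n,q^\star)=o(n)$.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
(1) It suffices to show that eventually $\Delta_n(q)<(q-q^\star)\omega(n)$ for all $q^\star<q\le Q_n$. Choose $\varepsilon>0$ and $q_0>q^\star$ so that
$$
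 (1+\varepsilon)\frac{1+1/q_0}{1-q^\star/q_0}<\liminf_{n\to\infty}\frac{\omega(n)}{\omega^\star(n)}.
$$
For $q\le q_0$, Theorem \ref{thm:upper} gives $\Delta_n(q)\le(1+\varepsilon)\log\log n+O(1)<\omega(n)$. For $q>q_0$, it gives
$$\Delta_n(q)/q\le(1+\varepsilon)(1+1/q_0)\omega^\star(n)+C<(1-q^\star/q)\omega(n).$$

(2) Choose $\varepsilon>0$ so that eventually $\omega\le(1-2\varepsilon)\omega^\star$. Suppose that $\gamma_n(Q_n)\ge\log\log n$ for infinitely many $n$. Along these $n$ we have $Q_n\to\infty$, and Theorem \ref{thm:lower} gives
$$
 \Delta_n(Q_n)-Q_n\omega(n)\ge Q_n(\varepsilon\log\log n-C).
$$
This eventually exceeds $\Delta_n(q^\star)$, which is $O(\log\log n)$ by Theorem \ref{thm:upper}. In the remaining case $\omega(n)\le(1-2\varepsilon)\log\log n$ eventually. Lemma \ref{lem:fixed} then shows that $q^\star+1$ is preferred to $q^\star$ infinitely often.

(3) Write $Q=Q_n$, $\gamma=\gamma_n(Q_n)$ and $\omega=\omega(n)$. Then $\gamma\to\infty$, $\log\log n=o(Q\gamma)$, and $\liminf(\gamma-\omega)/\gamma>0$. By Theorem \ref{thm:lower}, $\Delta_n(Q)-Q\omega\ge Q(\gamma-\omega)-o(Q\gamma)$. For fixed $0<\delta<1$, Theorem \ref{thm:upper} and the monotonicity of $\gamma_n$ and $\Delta_n$ give
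$$
 \max_{q\le(1-\delta)Q}\{\Delta_n(q)-q\omega\}\le(1-\delta)Q(\gamma-\omega)+o(Q\gamma).
$$
Hence $\hat q_n>(1-\delta)Q$ eventually.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bic}]
We have $\gamma_n(c(\log n)^2)\sim c\log n/(4q^\star)$, so consistency follows from Theorem \ref{thm:linear}(1). For divergence, recall that $\hat q_n$ is monotone in the cutoff. It therefore suffices to apply Theorem \ref{thm:linear}(3) with a smaller cutoff. For BIC, take $\lfloor c(\log n)^2\rfloor$ with $4q^\star<c<\liminf Q_n/(\log n)^2$.

For the last claim, define $b_n\to\infty$ by $n/b_n^2=\omega(n)\vee\sqrt n$, and take the cutoff $Q_n'=\lceil n/b_n\rceil\ge n^{3/4}$. Then $\gamma_n(Q'_n)/\omega(n)\ge b_n/(4q^\star\log b_n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eta}]
In this proof constants may also depend on $\eta$.

\textbf{Sufficiency.} Assume (2), and put $l(q)=\log\log(q+e^e)$. Then $\eta(q)\ge cq^2/l(q)$ for all $q\ge1$. Also $\eta(q)-\eta(q^\star)\ge c\eta(q)$ for $q>q^\star$. Underestimation has been ruled out, so it suffices to prove that almost surely
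$$
 \sup_{q>q^\star}\Delta_n(q)/\eta(q)=o(\varpi(n)).
$$
Let $b_n=\sqrt{\varpi(n)/\log\log n}\to\infty$. For $q\le n/b_n$, Theorem \ref{thm:upper} gives
$$\Delta_n(q)\le C(q^2+\log\log n)\le C\eta(q)\log\log n.$$
For $q>n/b_n$, the definition of $\mathcal{C}_q$ and the law of large numbers give $\Delta_n(q)\le nTq+\sum_{i\le n}V(X_i)\le Cnq$. As $l(q)/q$ is decreasing,
$$
 \Delta_n(q)/\eta(q)\le Cn\,l(q)/q\le Cb_n\log\log n=o(\varpi(n)).
$$

\textbf{Necessity.} Suppose that $\varepsilon_k=q_k^{-2}\eta(q_k)\log\log q_k\to0$ for some $q_k\uparrow\infty$. Choose a nondecreasing sequence of integers $m_k\to\infty$ such that $2\le m_k\le q_k$ and $\varepsilon_k(\log m_k)^2\to0$. Set $n_k=m_kq_k$, and define
$$
 \varpi(n)=\log m_k\cdot\log\log n\qquad\text{for }n_k\le n<n_{k+1}.
$$
This function is admissible. As $n_k\le q_k^2$, for large $k$ we have
$$
 \pen(n_k,q_k)\le2\varepsilon_kq_k^2\log m_k=o(q_k^2/\log m_k).
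$$
By Theorem \ref{thm:upper}, $\Delta_{n_k}(q^\star)=O(\log\log q_k)$, which is also $o(q_k^2/\log m_k)$. On the other hand, $q_k/n_k\to0$, so Theorem \ref{thm:lower} gives $\Delta_{n_k}(q_k)\ge cq_k^2/\log m_k$ for large $k$. Thus almost surely $\hat q_{n_k}\ne q^\star$ for all large $k$.
\end{proof}

\section{Proof of Proposition \ref{prop:entropy}}\label{app:entropy}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Write $f_\theta$ for the element of $\mathcal{C}_q$ with coefficient vector $\theta\in\mathbb{R}^{2q+1}$, and let $f^\star=f_{\theta^\star}$. The mean value theorem gives
$$
 \big|\sqrt{f_\theta/f^\star}-\sqrt{f_{\theta'}/f^\star}\big|\le F_q\,|\theta-\theta'|_\infty,\qquad
 F_q(x)=\frac{e^{(Tq-|x|)/2}}{\sqrt{f^\star(x)}}\sum_{j=0}^{2q}|x|^j.
$$
The norm $M$ of $F_q$ in $L^2(f^\star dx)$ is at most $e^{Tq/2}\sum_{j\le2q}\sqrt{2\,(2j)!}\le e^{Cq\log2q}$.

On $[-1/2,1/2]$ we have $|\log f_\theta|\le2T$. By (\ref{eq:poly}) and Cauchy's estimate on the unit circle,
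$$
 \int(\sqrt{f_\theta}-\sqrt{f^\star})^2dx\ge c\int_{-1/2}^{1/2}(\log f_\theta-\log f^\star)^2dx\ge e^{-Cq}|\theta-\theta^\star|_\infty^2.
$$
The parameters of $\mathcal{H}_q(\varepsilon)$ therefore lie in a cube of side $e^{Cq}\varepsilon$. Cover it by at most $(1+2Me^{Cq}\varepsilon/\delta)^{2q+1}$ cubes of side $\delta/(2M)$. In each small cube that meets the parameter set of $\mathcal{C}_q$, choose one such parameter $\theta$. The brackets $\sqrt{f_\theta/f^\star}\pm\delta F_q/(2M)$ have width $\delta$ and cover $\mathcal{H}_q(\varepsilon)$.
\end{proof}

\end{document}
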